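\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\bfx}{\boldsymbol{x}}
\newcommand{\bfb}{\boldsymbol{b}}
\newcommand{\bfc}{\boldsymbol{c}}
\newcommand{\bfr}{\boldsymbol{r}}
\newcommand{\bfzero}{\boldsymbol{0}}
\newcommand{\Ramp}{\mathrm{Ramp}}
\newcommand{\Switch}{\mathrm{Switch}}
\newcommand{\Transfer}{\mathrm{Transfer}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\title{A stretched-exponential lower bound for Dantzig's rule under every small perturbation of a totally unimodular program}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The primal-simplex based Tardos' algorithm of Mizuno, Sukegawa, and Deza is strongly polynomial for totally unimodular matrices, provided that its auxiliary problems are non-degenerate. We show that a small perturbation of the right-hand side cannot replace this assumption. We construct totally unimodular programs with $m$ constraints and right-hand side entries between $1$ and $40$ on which Dantzig's rule, started from the slack basis, performs at least $2^{m^\alpha}$ pivots under \emph{every} non-degenerate perturbation with entries at most $1/(4m)$ in absolute value. Here $\alpha>0$ is a very small absolute constant. The perturbation is fixed during the run, but it may be chosen with full knowledge of the instance.
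\end{abstract}

\noindent
{\bf Keywords}: Tardos' algorithm, Dantzig's rule, degeneracy, perturbation, total unimodularity

\section{Introduction}

Tardos~\cite{Ta86} solves a linear program through a sequence of auxiliary problems with rounded data. Mizuno, Sukegawa, and Deza~\cite{MSD} round only the right-hand side and solve each auxiliary problem by the primal simplex method with Dantzig's rule. For a totally unimodular matrix, the bound of Kitahara and Mizuno~\cite{KM13} shows that only polynomially many distinct basic solutions are visited. This bounds the number of pivots if the auxiliary problems are non-degenerate.

The usual remedy for degeneracy is to perturb the right-hand side. It works for network matrices: Orlin~\cite{Or85} proved that, with a suitable lexicographic rule, Dantzig's rule makes polynomially many consecutive degenerate pivots. One may hope that every totally unimodular instance has an equally good perturbation. Zadeh's exponential examples~\cite{Za73} do not exclude this, since their right-hand sides are exponentially large. A theorem of Kane, Lovett, and Rao~\cite{KLR} implies that integer weights making all alternating cycle sums of a complete bipartite graph nonzero must be exponentially large. This is an obstacle to applying the Kitahara--Mizuno bound after perturbation, but it gives no lower bound on pivots. Kukharenko and Sanit\`a~\cite{KS} avoid stalling, but they restrict the entering variable by means of a known improving direction.

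We give one instance of each size that defeats all small perturbations at once. The matrix, the objective, and the starting basis are fixed before the perturbation is chosen. A long run needs signed sums of the perturbation entries that nearly cancel. The differencing method of Karmarkar and Karp~\cite{KK} finds such sums in polynomial time, but for random numbers only to quasi-polynomial accuracy. We therefore let the simplex method do the search. It uses a binary counter with $g$ digits to solve subset-sum problems, and uses the answers to assemble, out of the perturbation itself, a counter with $g+1$ digits.

Several ingredients have precedents. Our counter is a variant of Zadeh's network. Disser and Skutella~\cite{DS} used such counters to enumerate signed sums encoded in arc costs; we encode them in demands, since our arc costs are chosen by the adversary. Fearnley and Savani~\cite{FS} simulated circuits by Dantzig's rule on Markov decision processes. Michel and Scott~\cite{MS} used subset sums of random weights in a smoothed lower bound for local search. Paths with optional detours are a standard tool for finding zero-sum cycles, see Letzter and Morrison~\cite{LM}.

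\section{A linear program that adapts to its perturbation}

\subsection{Formulation and main result}

We study problems of the form
\begin{equation}\label{P}
\begin{array}{ll}
\text{minimize} & \bfc^\top\bfx\\
\text{subject to} & A\bfx=\bfb',\ \bfx\ge\bfzero,
\end{array}
\end{equation}
where $A=[I,\bar A]\in\mathbb{R}^{m\times n}$. The columns of $I$ form the \emph{slack basis}. We call $\bfb'$ \emph{non-degenerate} if every feasible basis has only positive basic variables. Dantzig's rule enters a variable with the most negative reduced cost.

\begin{thm}\label{main}
There is a constant $C$ such that, for every sufficiently large $k$, there are a totally unimodular matrix $A=[I,\bar A]$ with $k\le m\le n\le k^C$, a vector $\bfb\in\{1,\ldots,40\}^m$, and an integer vector $\bfc$ with entries of at most $k^C$ bits, with the following property. For every non-degenerate $\bfb'$ with $\|\bfb'-\bfb\|_\infty\le 1/(4m)$, problem $(\ref{P})$ has an optimal solution, and Dantzig's rule started from the slack basis performs at least $2^k$ pivots, however ties between entering variables are broken.
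\begin{proof}
See Section~\ref{sec:proof}.
\end{proof}
\end{thm}

The algorithm of~\cite{MSD} writes the problem in a basis $L$, divides the right-hand side by a factor $\mu$, and rounds it up. The next corollary covers that rounding and every other rounding of the same accuracy.

\begin{cor}
Apply the algorithm of~\cite{MSD} to the instance $(A,\bfb,\bfc)$ of Theorem~\ref{main}, with $k$ large and $L$ the slack basis. Allow any vector $\bfr$ with $\|\bfr-\bfb/\mu\|_\infty\le1$ as the rounded right-hand side, and start the simplex method at $L$, which is feasible. If $\bfr$ is non-degenerate, or if ties in the ratio test are resolved by a fixed symbolic perturbation such as the lexicographic one, the first rounded problem takes at least $2^k$ pivots.
\begin{proof}
The factor $\mu$ is the least Euclidean norm of a solution of $A\bfx=\bfb$, divided by $m+n^2$. Hence $\mu\le40\sqrt m/m^2<1/(4m)$. Scaling the right-hand side does not change the pivots, and a symbolic perturbation acts as a sufficiently small numerical one. Apply Theorem~\ref{main} to $\mu\bfr$ or to its perturbation.
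\end{proof}
\end{cor}

We make no attempt to reduce $C$, which is very large. We make no claim about other starting bases, or about leaving rules that are not induced by one fixed perturbation.

\subsection{The construction}\label{sec:con}

\paragraph{Networks.}
Each node $v$ of a connected multigraph has a \emph{position} $\pi_v$ on the real line and a \emph{load} $F_v$. One node, the \emph{root}, is fixed at $0$. An edge $e=(u,v)$ has an \emph{offset} $\omega_e$, a \emph{tension} $t_e=\pi_v-\pi_u-\omega_e$, and costs $c_e^+,c_e^-\ge0$. It is \emph{tight} if $t_e=0$. Writing $t_e=t_e^+-t_e^-$ with $t_e^\pm\ge0$, put
\[
\Phi=\sum_e(c_e^+t_e^++c_e^-t_e^-)-\sum_vF_v\pi_v .
\]
A \emph{stop} is an edge with one cost infinite and the other zero. The variable with infinite cost is omitted, so a stop is a bound on $\pi_v-\pi_u$. A \emph{piston} of \emph{strength} $\kappa$ is an edge with $c^+=0$, $c^-=\kappa$, and offset $s-20$, where $s\in[0,40]$ is a new variable. The pistons are numbered $1,\ldots,q$, and the objective is $\Phi-\sum_iM_is_i$.

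\paragraph{The core.}
The \emph{host} is the complete graph on the root and $N$ further \emph{vertices}, with each edge split into two \emph{halves} by a \emph{midpoint}. Each half has offset $0$ and $c^+=c^-=K$. The integers $N$ and $K$ are chosen in Section~\ref{sec:proof}. Stops confine the $N$ vertices to $[-1,1]$ and the midpoints to $[-2,2]$. These nodes start at their upper stops, with load $0$.

A \emph{cell} is a node confined by stops to $[-1,1]$. It starts at $-1$, with load $-2$. The positions $-1$ and $1$ represent false and true. The host and the cells form the \emph{core}.

\paragraph{Devices.}
Three kinds of devices are attached to the core.
\begin{itemize}
\item $\Ramp(u,\kappa)$ is a piston of strength $|\kappa|$. It goes from the root to $u$ if $\kappa>0$, and from $u$ to the root if $\kappa<0$.
\item $\Switch(p,u,\kappa)$, where $\kappa>0$, has two new nodes $y,z$ with loads $1$ and $\kappa+1$, starting at $9$ and $0$. Its stops are $\pi_p\le\pi_y\le9$ and $0\le\pi_z\le8$. It has an edge $(y,z)$ with zero offset and zero costs, and an edge $(u,z)$, the \emph{clutch}, with cost $\kappa(\pi_z-\pi_u-5)^+$. Its two pistons are $\Ramp(y,-2)$ and then $\Ramp(y,W)$, with $W$ large.
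\item $\Transfer(v,x)$ has a new node $z$ with load $4$ and stops $0\le\pi_z-\pi_v\le30$, starting at $\pi_v$. It adds $-4$ to the load of $v$, and has one piston $(x,z)$ of strength $0$.
\end{itemize}
As shown below, a ramp adds $\kappa$ to the load of $u$ and lets the core react. A switch does the same if $p$ is false. A transfer moves $4$ units of load from $v$ to $x$ without letting the core react.

\paragraph{Queries.}
The perturbation will change the offsets. Let $w(u,v)=-w(v,u)$ be the perturbed total offset along the two halves from the vertex $u$ to the vertex $v$. The \emph{weight} of an oriented path or cycle is the sum of $w$ along it.

A \emph{query} is a family of minimum cost flow problems with costs $w$ on the complete graph underlying the host. It specifies integer flow bounds $\underline f\le f\le\overline f$, integer demands (inflow minus outflow), a vertex $r$, and an integer $\Lambda\ge0$. For $\lambda\in[0,\Lambda]$, the demand of $r$ is increased by $\lambda$ and the root supplies the balance. All these problems must be feasible. One arc $(u,v)$ between non-root vertices, the \emph{sensor}, has bounds $[0,2K-2]$. All other data are at most $K$ in absolute value. The query is
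\begin{itemize}
\item \emph{positive} if, for some $\lambda$, some optimal flow is positive on the sensor;
\item \emph{negative} if, for every $\lambda$, there are an optimal flow and a cycle of positive weight through $(u,v)$, in this direction, whose other arcs have flows strictly between their bounds.
\end{itemize}
For example, choose a sensor on an oriented cycle $Z$. Give the other arcs of $Z$ bounds $[-1,1]$, and set all remaining data to zero. This query is positive if $w(Z)<0$ and negative if $w(Z)>0$.

\paragraph{The order of the pistons.}
Section~\ref{sec:proof} describes a deterministic algorithm, the \emph{controller}. It runs in time polynomial in $k$, makes only queries that are positive or negative, and learns about $w$ only by being told which. By inserting dummy queries on triangles, we may assume that the number of queries and the sensor of each are fixed in advance. The computation before each query is performed by a circuit of NAND gates of polynomial size. For each query in turn, with sensor $(u,v)$ and corresponding midpoint $x$, we add the following devices and number their pistons in this order.

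\begin{description}
\item[Step 1 (computation):] For each gate, with input cells $p,p'$, add a new cell $p''$, $\Switch(p,p'',4)$, and $\Switch(p',p'',4)$.
\item[Step 2 (reset):] Add $\Ramp(a,W)$ for each non-root host node $a$, each time with a new large $W$.
\item[Step 3 (programming):] For each non-root host node $a$, add $\Ramp(a,-W)$ with $W$ large, followed by $\Switch(p_j,a,2^j)$ for $j=0,1,\ldots$. The circuit keeps track of the loads. It sets the cells $p_j$ so that $a$ ends with the load that encodes the query, as specified in Lemma~\ref{query}.
\item[Step 4 (arming):] Add $\Transfer(v,x)$.
\item[Step 5 (sweep):] For each non-root vertex $a$, add $\Switch(p'_j,a,2^j)$ for $j=0,1,\ldots$. The circuit sets the cells $p'_j$ so that $r$ receives $\Lambda$ in total and the other vertices receive nothing.
\item[Step 6 (reading):] Add $\Ramp(u,W)$ and $\Ramp(v,-W)$, with the same large $W$. Then add a new \emph{answer cell} $p$ and $\Switch(x,p,4)$.
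\end{description}

\subsection{Annotations of the construction}

The edges that are tight at the starting positions, with all $s_i=0$, form a spanning tree $T_0$ of stops. The variables of $(\ref{P})$ are $t_e^\pm$, $s_i$, and $s_i'$. There is one equation $s_i+s_i'=40$ for each piston. There is also one equation for each fundamental cycle of $T_0$, stating that the signed sum of $t_e+\omega_e$ along the cycle vanishes. The positions are affine functions of the tensions on $T_0$, and we express $\Phi$ accordingly.

A fundamental cycle matrix is totally unimodular. This property survives duplicating, negating, or deleting columns, negating rows, and adding rows or columns with a single entry $1$. Hence $A$ is totally unimodular. By inspection, every edge outside $T_0$ starts with a nonzero integer tension of absolute value at most $40$. After changing the signs of some rows, the starting basis is therefore the slack basis and $\bfb\in\{1,\ldots,40\}^m$. All positions are bounded, so $(\ref{P})$ has an optimal solution.

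The large strengths are fixed in advance, one after another. At a given point of the sequence, let $E$ bound the sum of the finite edge costs and the absolute loads of the host, over all outcomes of earlier switches. In Steps 2 and 6 we take $W=3E$. In Step 3 we take $W$ to be $E$ plus a bound on the absolute loads that encode queries, and we use enough binary digits to reach these loads. Each choice adds $O(1)$ bits to the numbers involved, so they all have polynomially many bits.

The strength $W$ inside a switch is chosen afterwards. It exceeds the sum of the finite costs and absolute loads, at any time, of the core and the rest of that switch. Finally, let $\Gamma$ be the sum of the absolute values of the coefficients of $\Phi$, and put $M_i=3\Gamma(q+1-i)$.

Replacing $\bfb$ by $\bfb'$ changes the offsets outside $T_0$ and the ranges of the pistons by at most $1/4$ in total. Positions quoted below are understood up to this error. A sufficiently small change of a non-degenerate $\bfb'$ preserves the feasible bases, and hence the runs of Dantzig's rule. We may thus assume that the entries of $\bfb'$ are linearly independent over $\mathbb{Q}$. In particular, no cycle has weight zero.

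\section{Proof of Theorem~\ref{main}}\label{sec:proof}

Lemmas~\ref{piston}--\ref{query} show that Dantzig's rule executes the controller and answers its queries. Lemmas~\ref{counter}--\ref{lex} supply the controller.

Between the runs of two pistons, the tight edges form a spanning tree $T$. For $e\in T$ and a component $S$ of $T-e$, the \emph{price} of moving $S$ to the right, relative to the other component, is the rate of change of $\Phi$. It is infinite if $e$ is a stop that forbids the move. Prices of moves to the left are defined likewise. The \emph{right prices} and \emph{left prices} of a node are those of moving its side of each edge on its tree path to the root.

\begin{lem}\label{piston}
As long as no piston becomes tight before its turn, Dantzig's rule runs the pistons in order, as follows. The offset of the current piston $(u,v)$ grows until the piston is tight. Among the edges of the tree path from $v$ to $u$, priced for moving the side of $v$ to the right, and the piston itself, priced at its strength, a cheapest one is released. If this is a tree edge, the side of $v$ advances with the piston until the piston is fully extended or another edge becomes tight. In the latter case that edge joins the tree and the choice is repeated. If the piston is released, it extends fully and no node moves.
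\begin{proof}
By total unimodularity, $\Phi$ contributes at most $\Gamma$ in absolute value to any reduced cost. Put $M_{q+1}=0$. When the turn of piston $i$ begins, $s_i$ has reduced cost at most $-M_i+\Gamma$. All other reduced costs are at least $-M_{i+1}-\Gamma>-M_i+\Gamma$, so $s_i$ enters.

Once the piston is tight, $s_i$ can be raised only by a variable belonging to an edge of the cycle that it closes. The tension variables that raise it have reduced cost $-M_i$ plus the stated price, which is at most $-M_i+\Gamma$. The piston's own variable $t^-$ is one of them. A variable $s_j'$ with $j<i$ has reduced cost at least $M_j-M_i-\Gamma>0$. No later piston lies on the cycle, so all remaining reduced costs are at least $-M_{i+1}-\Gamma$. The ratio test gives the stated motion.
\end{proof}
\end{lem}

Core positions lie in $[-2,2]$, and the nodes of a switch lie in $[-2,9]$. A ramp therefore has positive tension before its turn and negative tension ever after. From then on it acts as an additional load $\kappa$.

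The following lemmas show that the other devices are also inert outside their turn. An idle switch has $y$ at the stop $9$ and $z$ at the stop $0$ or $8$. None of its other edges can then become tight, and the clutch acts on $u$ as a load $0$ or $\kappa$. The node $z$ of an idle transfer is a leaf hanging from $v$ or from $x$, and its other edges cannot become tight. Thus the hypothesis of Lemma~\ref{piston} holds throughout.

We include all these contributions in the loads of the core. We call the core \emph{optimal} if its positions minimize its own part of $\Phi$ for the current loads. By non-degeneracy, this means that all prices in the core are non-negative.

\begin{lem}\label{ramp}
Suppose that the core is optimal.
\begin{itemize}
\item[(a)] During $\Ramp(u,\kappa)$ at a core node $u$, each tree visited is optimal with an additional load $\lambda$ at $u$, for all $\lambda$ in a non-empty interval between $0$ and $\kappa$. These intervals cover the segment between $0$ and $\kappa$, and the core ends optimal.
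\item[(b)] $\Transfer(v,x)$ moves $4$ units of load from $v$ to $x$ and moves no core node.
\end{itemize}
\begin{proof}
(a) By symmetry let $\kappa>0$. The load $\lambda$ lowers the right prices of $u$ by $\lambda$, raises its left prices, and changes no other price. So a tree that is optimal for $\lambda_0$ stays optimal up to the least right price $\lambda_1\ge\lambda_0$ of $u$. The piston is released only if $\kappa\le\lambda_1$. Otherwise an edge of price $\lambda_1\le\kappa$ is released. This move costs nothing under the load $\lambda_1$, so the next tree is optimal for $\lambda_1$.

(b) The tree path from $z$ to $x$ starts with the lower stop of $z$, whose price is $-4$. On its other edges, the load of $z$ cancels the load $-4$ added to $v$, so their prices are non-negative. The stop is released, and $z$ advances to $\pi_x+20$, where it hangs from $x$.
\end{proof}
\end{lem}

The next lemma does not require the core to be optimal.

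\begin{lem}\label{switch}
Suppose that $p$ is at $-1$ or $1$ and that its left prices exceed $1$. If its right prices are positive, $\Switch(p,u,\kappa)$ acts on the core exactly as $\Ramp(u,\kappa)$ when $p$ is at $-1$, and does nothing when $p$ is at $1$. Without the assumption on right prices, the same holds for a host node $p$ and a cell $u$, except that host nodes may move as well. The switch ends idle.
\begin{proof}
In $\Ramp(y,-2)$, the upper stop of $y$ has price $1$ and is released. If $p$ is at $-1$, the node $y$ meets $z$ at $0$. The lower stop of $z$ has infinite price, so the edge $(y,z)$, of price $1$, is released. In either case $y$ then meets $p$. All left prices of $y$ now exceed $2$, and the ramp ends.

In $\Ramp(y,W)$, the node $y$ moves to the right until it reaches $9$, because $W$ exceeds every finite price on its path. At the start, the stop $(p,y)$ has price $1$, and the other prices on the path are the right prices of $p$ plus $1$. If those right prices are positive, $y$ leaves $p$ at once. Otherwise it may drag host nodes along, but the stop $(p,y)$ is no longer tight once $y$ has passed $2$.

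If $p$ was at $1$, then $y$ never meets $z$. If $p$ was at $-1$, it meets $z$ at $0$. The lower stop of $z$ is cheaper than $(y,z)$ by the load $\kappa+1$, so it is released and $z$ moves with $y$. The clutch becomes tight at $\pi_z=\pi_u+5\in[3,7]$.

Let $\rho$ be the price of $(y,z)$. The clutch has price $\rho-(\kappa+1)+\kappa<\rho$. Each further edge of the path has price $\rho-(\kappa+1)$ plus its price in the core. The choices are therefore those of $\Ramp(u,\kappa)$, with the clutch in the role of the piston. After the clutch is released, $z$ stops at $8$ and $y$ continues to $9$.
\end{proof}
\end{lem}

A cell rests either at $-1$ with load $-2$ or at $1$ with load at least $2$. It thus satisfies all the assumptions on $p$, and Step 1 evaluates the NAND gates correctly. We turn to Steps 2--6.

\begin{lem}\label{query}
After Step 6, the answer cell is true if the query is negative and false if it is positive. For a negative query, the number of trees visited in Step 5 is at least the number of linear pieces of the optimal flow cost as a function of $\lambda\in[0,\Lambda]$.
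\begin{proof}
\emph{Reset.} Each ramp of Step 2 is stronger than every finite price, so it ends with its node at the upper stop. The later ramps of this step cannot release that stop. At the end, every load exceeds the total finite cost of the incident edges. The core is then optimal, whatever its previous state. It is still optimal after Step 3, by Lemmas~\ref{ramp} and~\ref{switch}.

\emph{Encoding.} Without its stops, the host is the dual of a minimum cost flow problem with costs $\omega$, bounds $[-K,K]$ on the halves, and demands $F$. Represent a flow $f$ on an edge of the query by the flows $f-\underline f-K$ and $f-\overline f+K$ on its first and second half. Their bounds amount to $\underline f\le f\le\overline f$. Accordingly, we give the midpoint the load $\overline f-\underline f-2K$, and each vertex its demand corrected by these constant shifts.

As the flow problem is feasible, the host without stops has an optimal tree of halves. Its positions are all within $1/4$ of $0$, so the stops do not affect the optimal value. Hence every optimal state of the host is complementary to every optimal flow. Let $t=\pi_v-\pi_u-w(u,v)$ be the total tension of the sensor. For a positive query, there is a $\lambda$ for which all optimal states have $t\ge0$. For a negative query, all optimal states have $t<0$ for every $\lambda$, since the other arcs of the positive cycle are tight.

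\emph{The midpoint.} The midpoint $x$ of the sensor has two \emph{resting positions}, where one or the other of its halves is tight. The position next to $v$ is the left one exactly when $t<0$. After Step 3, the load of $x$ is $-2$, so $x$ is at its left resting position. Step 4 raises this load to $2$ without moving $x$.

During the subsequent ramps at vertices, a half at $x$ lies on the path of Lemma~\ref{piston} only if both halves are tight. Hence $x$ always occupies a resting position. If both halves are tight and one is released, their prices differ only by the load $2$, and the cheaper choice leaves $x$ at the right resting position. Consequently $x$ is at the left resting position until $t$ first vanishes, and at the right one from then on.

\emph{The sweep.} As long as $t$ has always been negative, $x$ hangs from $v$. The transferred load then changes no price on the path of $r$. Up to the first time that $t\ge0$, Step 5 therefore proceeds as if there had been no transfer, and Lemma~\ref{ramp}(a) applies. For a positive query, $t\ge0$ occurs at some time, possibly at the start. For a negative query it never occurs. In that case the trees visited are optimal on intervals covering $[0,\Lambda]$, and the optimal cost is linear on each interval. This proves the second assertion.

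\emph{Reading.} The first ramp of Step 6 brings $u$ to its upper stop, whose left price is then at least $W-E=2E$. During the second ramp, the first edge on the path of $v$ has price at most $E$ unless it is the lower stop of $v$. So $u$ stays at $1$ and $v$ reaches $-1$. Neither ramp ever increases $t$, and at the end $t<0$.

For a negative query, $t$ has never vanished, so $x$ hangs from $v$ at $-1$. Its left prices are $2K+2$ and $\infty$. For a positive query, $t$ has vanished, so $x$ hangs from $u$ at $1$. Its left prices are $2$ and at least $2E$. Lemma~\ref{switch} completes the proof.
\end{proof}
\end{lem}

Next we define the counter $H_g$, for $g\ge1$. It is an acyclic directed multigraph with a sink $\Omega$ and $4g+5$ other nodes. Each of these has one outgoing \emph{low} edge and one outgoing \emph{high} edge, with the following heads.
\[
\begin{array}{l|cc}
\text{node}&\text{low}&\text{high}\\\hline
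U_i^\pm\quad(1\le i\le g)&U_{i-1}^-&V_i^\pm\\
V_i^\pm\quad(1\le i\le g)&S^\pm&U_{i-1}^+\\
U_0^\pm,\ S^\pm&Y&\Omega\\
Y&\Omega&\Omega
\end{array}
\]
For a node $a\ne\Omega$, let $P_a$ be the path to $\Omega$ that takes the high edge of $a$ and then only low edges. Let $Q_a$ take the low edge and then only high edges.

These two paths meet only at their ends. For $a=U_i^\pm$ with $i\ge1$, the inner nodes of $P_a$ are $V_i^\pm,S^\pm,Y$, while $Q_a$ passes through nodes $U_j,V_j$ with $j<i$. For $a=V_i^\pm$, the only inner node of $Q_a$ is $S^\pm$, which $P_a$ avoids. In the other cases $P_a$ is a single edge.

A subdivision of $H_g$ in the complete graph on the $N$ non-root vertices is a \emph{valid copy} if $w(P_a)>w(Q_a)$ for all $a$. Validity is thus decided by the signs of $4g+5$ cycles.

\begin{lem}\label{counter}
Given a valid copy of $H_g$ and integers $a_1,\ldots,a_g,\tau$ and $\rho\ge0$, one query of polynomial encoding length decides whether $|\sum_i\pm a_i-\tau|\le\rho$ for some choice of signs. The query is positive if so and negative otherwise. Its optimal cost has at least $2^g$ linear pieces.
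\begin{proof}
Let $B$ exceed the absolute values of all flows described below. On one arc of each subdivided edge, impose the bounds $[0,B]$ if the edge is high and $[-B,0]$ if it is low. The chosen arc on the high edge of $Y$ is the sensor, and has the sensor's bounds instead. The other arcs of the copy, and the arc from the root to $U_g^+$, get bounds $[-B,B]$. All remaining edges get bounds $[0,0]$.

Define a flow in topological order. The \emph{input} $\xi$ of a node is its inflow minus its demand. The node sends $\max(\xi,0)$ along its high edge and $\min(\xi,0)$ along its low edge. We claim that this is the unique optimal flow.

By backward induction, validity implies that every path from $a$ to $\Omega$ starting with the high edge is heavier than every such path starting with the low edge. Indeed, by induction the lightest of the former is $P_a$ and the heaviest of the latter is $Q_a$. Call the high edge of a node \emph{active} if $\xi>0$, and the low edge otherwise. Use minus the weight of the active path to $\Omega$ as a potential. Each inactive high edge is at its lower bound and has positive reduced cost. Each inactive low edge is at its upper bound and has negative reduced cost. The active edges form a spanning tree, so the claim follows.

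We may assume that $a_i\ge0$ and that $a_i,\tau,\rho$ are even. Put $a_0=0$, $R_0=\rho+2$, and $R_i=a_i+2R_{i-1}$. Let $r=U_g^-$ and $\Lambda=2R_g$, and define
\[
x_g=\lambda-R_g,\qquad x_{i-1}=(|x_i|-a_i)^+-R_{i-1}.
\]
Let $m_i$ be the point of $[-a_i,a_i]$ nearest to $x_i$. Give $U_i^\pm$ the demand $\pm R_i-a_i$, and give $V_i^\pm$ the demand $2a_i$. Give $S^\pm$ the demand $\pm\tau-\sum_ia_i$, and give $Y$ the demand $-\rho-1$. The demand of $\Omega$ balances these constants, so that the root sends $\lambda$ to $U_g^+$.

By induction, the input of $U_i^\pm$ is $\pm x_i+a_i$. For $i\ge1$, the two low edges into $U_{i-1}^-$ then carry $-(|x_i|-a_i)^+$ in total, and the two high edges into $U_{i-1}^+$ carry the opposite amount. The low edge of $V_i^\pm$ carries $\pm m_i-a_i$. Hence $S^\pm$ has input $\pm(\sum_im_i-\tau)$, and $Y$ has input
\[
\rho+1-|x_0|-\Bigl|\sum_im_i-\tau\Bigr|.
\]

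If $|x_i|\le a_i$ for some $i\ge1$, then $|x_j|=R_j$ for all $j<i$, and the input of $Y$ is negative. Otherwise $m_i=\pm a_i$ for all $i$. Every sign pattern occurs together with $x_0=0$, by the recursion $x_i=\pm(a_i+R_{i-1}+x_{i-1})$. So if suitable signs exist, the sensor carries positive flow for some $\lambda$. If none exist, the input of $Y$ is always at most $-1$. The cycle formed by the two edges of $Y$ then shows that the query is negative.

Finally, $x_0$ traverses $[-R_0,R_0]$ a total of $2^g$ times, so the optimal flow has at least $2^g$ linear pieces. Being unique, the optimal flow is affine on any interval where the optimal cost is affine.
\end{proof}
\end{lem}

It remains to find a valid copy of $H_{g+1}$ using only subset-sum problems that are small enough for $H_g$. We first do so for explicitly given integer weights. A \emph{signed sum} has coefficients in $\{0,1,-1\}$. An \emph{$h$-oracle} receives at most $h$ integers and an interval, and returns a signed sum in that interval if there is one. A family of vertex-disjoint cycles is \emph{$\varepsilon$-free} if every nontrivial signed sum of their weights exceeds $\varepsilon$ in absolute value. A \emph{normalization} adds $\varphi(v)-\varphi(u)$ to each $w(u,v)$, for some integer function $\varphi$. It preserves the weights of cycles.

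\begin{lem}\label{flat}
There is a constant $C_0$ with the following property. Given $\varepsilon>0$ and integer weights on a complete graph with at least $C_0\nu^2h^4$ vertices, a polynomial-time algorithm with an $h$-oracle finds one of the following:
\begin{itemize}
\item[(i)] an $\varepsilon$-free family of $h$ cycles with at most $C_0h^4$ vertices in total;
\item[(ii)] a normalization and a subdivision of the complete graph on $\nu$ vertices in which every subdivided edge has absolute weight at most $(2h+2)\varepsilon$.
\end{itemize}
\begin{proof}
Greedily build $\nu^2h(2h+2)^2$ maximal $\varepsilon$-free families of triangles, each on the vertices not used by the earlier ones. If a family reaches $h$ triangles, return it. Otherwise let $X$ be the set of unused vertices. Choose $o\in X$ and normalize so that the edges at $o$ have weight zero. The weight of any arc within $X\setminus\{o\}$ is now the weight of a triangle in $X$. By maximality, it is within $\varepsilon$ of a signed sum from each of the families.

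Choose $\nu$ branch vertices in $X\setminus\{o\}$. We join each pair $a,b$ of them, using fresh vertices and fresh families for each pair. Take $p_1,q_1,\ldots,p_h,q_h\in X\setminus\{o\}$, and let $X'$ consist of these vertices and $a,b$.

For each $i$ and each arc $e$ within $X'$, reserve one family and find a signed sum from it that is within $\varepsilon$ of $-w(e)$. Let $P_i$ be a path from $p_i$ to $q_i$ through one further fresh vertex and through one edge of each triangle in the sums reserved for $i$. A detour through the third vertex of such a triangle changes $w(P_i)$ by plus or minus the weight of the triangle. The sign depends on the direction in which $P_i$ traverses the edge, and we choose it to match the signed sum. Thus $P_i$ has, for each arc $e$ within $X'$, its own set of detours that adds $-w(e)$ up to an error $\varepsilon$.

Close $P_i$ to a cycle $Z_i$ by the arc $(q_i,p_i)$. If $Z_1,\ldots,Z_h$ are $\varepsilon$-free, return them. Otherwise find a nontrivial signed sum with $|\sum_i\sigma_iw(Z_i)|\le\varepsilon$. Join $a$ to $b$ by concatenating the paths $P_i$ with $\sigma_i\ne0$, directed according to $\sigma_i$, using connecting arcs within $X'$. The weight of this path is $\sum_i\sigma_iw(Z_i)$ plus the weights of at most $2h+1$ distinct arcs within $X'$. Cancel each of these by detours on one of the paths $P_i$ that were used. The remaining weight is at most $(2h+2)\varepsilon$ in absolute value.
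\end{proof}
\end{lem}

Let $H$ be a loopless multigraph with a given spanning tree, whose non-tree edges are oriented and ordered. A subdivision of $H$ is \emph{lexicographic} if every cycle has positive weight when oriented along its first non-tree edge. The point of the next lemma is that the number of non-tree edges may exceed the size of the oracle by any constant factor.

\begin{lem}\label{lex}
For every integer $j\ge0$ there is a constant $d_j$ such that the following holds for all sufficiently large $h$. Let $H$ have at most $10h$ nodes and at most $j\lfloor h/15\rfloor$ non-tree edges. Given integer weights without zero cycles on a complete graph with at least $h^{d_j}$ vertices, a polynomial-time algorithm with an $h$-oracle finds a lexicographic subdivision of $H$.
\begin{proof}
The case $j=0$ is trivial. For $j\ge1$, put $s=\lfloor h/15\rfloor$ and $\nu=h^{d_{j-1}}+2sh$. Choose $d_j$ so that $h^{d_j}\ge C_0(\nu^2+2s)h^4$.

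\emph{Choosing the precision.} Start with $\varepsilon=1/(6h+7)$. Outcome (ii) of Lemma~\ref{flat} is impossible, since it would give a cycle of absolute weight less than $1$. Repeated application therefore gives $s$ mutually disjoint $\varepsilon$-free families of $h$ cycles. Outside their vertices, try in the same way to find $s$ disjoint $2\varepsilon$-free families. On success, replace the old families by the new ones, double $\varepsilon$, and repeat.

Success is impossible once $\varepsilon$ exceeds the total absolute weight, so outcome (ii) occurs after polynomially many rounds. We then have $s$ disjoint $\varepsilon$-free families and, disjoint from them, a subdivided complete graph with $\nu$ branch vertices. Its subdivided edges, which we call \emph{links}, have absolute weight at most $\eta=(4h+4)\varepsilon$ after normalization.

\emph{Finding many scales.} Assign two private branch vertices $a,b$ to each cycle $Z$ of the families, and choose two vertices $p,q$ on $Z$. This gives two paths $a,p,\ldots,q,b$, one along each side of $Z$. Call them the first and second \emph{ear} of $Z$. Their weights differ by $\pm w(Z)$.

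Fix a family, and partition the real line into half-open intervals of length $\varepsilon/2$. To each subfamily assign the interval containing the total weight of its first ears and the interval containing that of its second ears. By $\varepsilon$-freeness, different subfamilies receive different pairs of intervals. So for one of the two kinds of ears, the subset sums meet at least $2^{h/2}$ intervals. At least $2^{h/2-1}$ of these sums are then pairwise more than $\varepsilon/2$ apart.

The \emph{scale} of a number $\sigma>0$ is $\lfloor\log_2\sigma\rfloor$. A finite set of reals whose positive differences have $\ell$ scales has at most $2^\ell$ elements. Indeed, cutting its range at the middle removes the largest scale from both parts, and induction applies. Hence the signed sums of ears of one kind attain at least $h/2-1$ scales with values above $\varepsilon/2$. As $\log(\nu\eta/\varepsilon)=O(\log h)$ for fixed $j$, at least $h/3$ of these scales lie entirely above $2\nu\eta$. The oracle finds them by trying both kinds and all scales.

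Greedily choose one such sum from each family, so that any two chosen scales differ by at least $3$. This is possible because each choice excludes five scales. In decreasing order, the chosen sums satisfy $\sigma_i>4\sigma_{i+1}$ and $\sigma_s>2\nu\eta$.

\emph{Assembling $H$.} Remove the first $s$ non-tree edges of $H$, or all of them if there are fewer. The $h^{d_{j-1}}$ branch vertices that are not private span a complete graph, weighted by the links and without zero cycles. By induction we find in it a lexicographic subdivision of the rest of $H$.

Route the $i$-th removed edge through the ears of $\sigma_i$, directed according to their coefficients. Use links to join these ears to each other and to the ends of the edge. A cycle of the resulting subdivision uses at most $\nu$ links. If its first non-tree edge is the $i$-th removed one, its weight in that direction is at least $\sigma_i-\sum_{l>i}\sigma_l-\nu\eta>0$. The other cycles are covered by the induction hypothesis.
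\end{proof}
\end{lem}

In $H_{g+1}$, take the low edges as the spanning tree and order the high edges topologically. A lexicographic subdivision is then a valid copy. With $h=\lfloor g/2\rfloor$, the graph $H_{g+1}$ has at most $8h+14$ nodes and at most $8h+13$ high edges. So Lemma~\ref{lex} applies with $j=150$ whenever $g$ is at least some constant $g_0$. We fix $N=k^{d_{150}}$.

Finally, we describe the controller. For $g=g_0,\ldots,k-1$, it computes a copy of $H_{g+1}$ that is valid for the unknown weights $w$. For $g=g_0$ it implements the $h$-oracle by enumeration. For larger $g$ it uses the copy of $H_g$ already found. A signed sum of $a_1,\ldots,a_h$ has the form $\frac12\sum_i(\pm a_i\pm a_i)$, so Lemma~\ref{counter} decides whether one lies in a given interval. The coefficients are then found one at a time.

To handle the unknown weights, consider the polyhedron of edge weightings
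\[
\mathcal{W}=\{\,y\mid y(Z)\ge1\text{ for every oriented cycle }Z\text{ with }w(Z)>0\,\}
\]
on the complete graph of the $N$ non-root vertices. It is full-dimensional, and its inequalities have coefficients in $\{0,\pm1\}$. We use the following standard property of the ellipsoid method~\cite{GLS}. On such a polyhedron, in time polynomial in the dimension, it proposes a sequence of rational points one of which lies in the polyhedron, provided that each earlier point is answered by a violated defining inequality.

Given a proposed point $y$, number the edges $1,\ldots,D$ and put
\[
\tilde w_i=2^D\lfloor4Ny_i\rfloor+2^{i-1}.
\]
No cycle has $\tilde w$-weight zero, even modulo $2^D$. Moreover, $\tilde w(Z)/(2^D\cdot4N)$ is within $1/4$ of $y(Z)$ for every cycle $Z$. The controller uses Lemma~\ref{lex} to find a copy of $H_{g+1}$ that is valid for $\tilde w$. It then queries the signs under $w$ of the $4g+9$ cycles that define validity.

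If these cycles all have positive weight, the copy is valid for $w$ and the stage ends. Otherwise, reversing one of them gives a cycle $Z$ with $w(Z)>0>\tilde w(Z)$. Then $y(Z)<1$, which is a violated inequality of $\mathcal{W}$. This cannot happen for $y\in\mathcal{W}$, so the stage ends in time polynomial in $N$. Only the copy is passed on to the next stage.

Having found a valid copy of $H_k$, the controller makes the query of Lemma~\ref{counter} with $a_1=\cdots=a_k=1$, $\tau=k+1$, and $\rho=0$. This query is negative. The running time of the controller is bounded by a polynomial in $k$ that does not depend on $w$. We can therefore fix $K$, with polynomially many bits, larger than all numbers in its queries other than the sensor's upper bound.

The instance of Section~\ref{sec:con} now has size polynomial in $k$ and does not depend on $\bfb'$. By Lemmas~\ref{piston}--\ref{query}, Dantzig's rule executes the controller for every admissible $\bfb'$. By Lemmas~\ref{query} and~\ref{counter}, it visits at least $2^k$ trees during the query on $H_k$, all after its first pivot. Theorem~\ref{main} follows.

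\end{document}
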